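# Optimal Charging of Electric Vehicles for Load Shaping: Dual Splitting with a Convergence Rate that Improves with Fleet Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Le Floch, Belletti and Moura coordinate $N$ Plug-in Electric Vehicles (PEVs) over $T$ time slots by dual gradient ascent. Their error bound contracts by the factor $N/(N+\sigma)$, where $\sigma$ is the degradation cost. We keep their charging constraints and local program. We assume that the aggregator knows a bound on charger power, reads individual responses and may send vehicle-specific prices. A randomized method then attains the factor $2000\,T^7\ln N/N$ with high probability, for every $\sigma>0$, whenever this number is below one. An iteration takes three communication rounds and, on average, $O(\log T)$ local solves per vehicle. Thus large fleets with $N\ge T^8$ reach any fixed inverse-polynomial accuracy in a constant number of rounds. For integer vehicle data and any fleet size, a deterministic variation finds the exact optimum in $\sqrt T$ rounds, up to logarithmic factors, with one solve per vehicle per round. In contrast, deterministic methods that broadcast one price per round and use only the summed response need $\Omega(\min\{\sqrt{N/\sigma},T\})$ rounds.**

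***Index Terms*—Distributed algorithms, Optimization methods, Large-scale systems, Randomized algorithms, Electric vehicles.**

## I. Introduction

A fleet of PEVs can flatten the net load of a power system if its schedules are coordinated. In dual splitting, an aggregator announces prices and each vehicle answers with the solution of a small quadratic program. The burden of such a protocol is measured by its communication rounds and its local solves.

Let $\kappa=1+N/\sigma$. The main theorem of Le Floch, Belletti and Moura [1, Theorem 1] states that gradient ascent on the dual function $g$ satisfies

$$g(\mu^*)-g(\mu_k)\le\Big(\frac{N}{N+\sigma}\Big)^k\big(g(\mu^*)-g(\mu_0)\big).\tag{1}$$

Halving this bound takes about $\kappa$ rounds. General methods do better. Acceleration needs about $\sqrt\kappa$ rounds [2], and its best dimension-free rate is known exactly [3], [4]. Cutting planes need about $T$ rounds [5]. Accelerated variance reduction lowers the work to about $1+\sigma^{-1/2}$ solves per vehicle, without improving the $\sqrt\kappa$ bound on rounds [6]. For general Lipschitz convex functions, about $\sqrt T$ rounds are necessary even with polynomially many queries per round [7].

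Charging constraints have more structure, since they define generalized polymatroids [8], [9]. For the related decomposable submodular problems, coordinate methods use about $T$ projections per summand to halve the error [10].

Our method draws on three earlier ideas. The first is to minimize a subsampled objective whose gradient is corrected at the current point [11], [12]. With uniform sampling, the guarantees require a sample that grows with $\kappa$. The second is to approximate a submodular function by its pairwise exchange capacities [13]. The third, and closest, is to sample summands according to those capacities, as Kenneth and Krauthgamer do to sparsify submodular hypergraphs [14]. We apply these ideas to the response map of the fleet, and show that a few local solves estimate all the capacities of a vehicle at once.

The results hold for the constraints of [1], with individual responses, vehicle-specific prices and a known bound $P$ on charger power.

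- We obtain any prescribed contraction factor with $O(\log T)$ solves per vehicle, plus $2T$ solves on a sample whose size depends logarithmically on $N$ and not at all on $\sigma$ (Theorem 1). For large fleets, the factor in (1) becomes $O(T^7\log N/N)$ (Corollary 1). For integer vehicle data, the method can be completed to give the exact optimum (Theorem 2).
- For integer vehicle data and any $N$, a deterministic variation halves its error bound every $O(\sqrt T\log 2P)$ rounds. As in [1], each vehicle solves one local program per round (Theorem 3).
- No deterministic rule based on one common price per round and the summed response can beat $\min\{\sqrt{N/\sigma},T\}$ rounds by more than a constant factor (Theorem 4).

Section II sets up the model. Section III develops the two algorithms. Section IV proves the lower bound, and Section V compares the methods.

**TABLE I: Nomenclature**

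| Symbol | Description |
|---|---|
| $N$, $T$ | Numbers of PEVs and time slots, both at least 2 |
| $u_n^t$ | Charging rate of PEV $n$ in slot $t$ |
| $D$, $\sigma$ | Net load and degradation cost |
| $\Omega_n$, $\Pi_n$ | Feasible set of PEV $n$ and Euclidean projection onto it |
| $l_n^t$, $h_n^t$ | Smallest and largest value of $u^t$ on $\Omega_n$ |
| $P$ | Known bound on the magnitude of all charging rates |

## II. Problem formulation

We write $[\![1,T]\!]=\{1,\dots,T\}$ and $u(S)=\sum_{t\in S}u^t$. The indicator vector of $S$ is $\mathbf 1_S$, and $\|\cdot\|$ is the Euclidean norm.

### A. PEV charging constraints

In [1], charger limits bound each $u_n^t$, and $u_n^t=0$ when the vehicle is unplugged. State-of-charge limits, trips and the terminal requirement bound the cumulative sums of $u_n$. Let $\mathcal F$ consist of the singletons $\{t\}$ and the prefixes $[\![1,t]\!]$. Each feasible set then has the form

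$$\Omega_n=\{u\in\mathbb R^T:\ \underline b_n(S)\le u(S)\le\overline b_n(S)\quad\forall S\in\mathcal F\}.\tag{2}$$

We assume that $\Omega_n$ is nonempty and lies in $[-P,P]^T$, with $P\ge1$. Discharging, time-varying limits and any number of trips are allowed. Without loss of generality every bound in (2) is attained, so the singleton bounds are $l_n^t$ and $h_n^t$.

The *vehicle data are integer* if the sets can be written as in (2) with integer bounds. The attained bounds are then integers too, because a matrix with consecutive ones in each row is totally unimodular. We never require $D$ or $\sigma$ to be integer.

### B. Objective

For $\sigma>0$, the load shaping problem is

$$\min_{u_n\in\Omega_n}\ J(u)=\Big\|D+\sum_{n=1}^Nu_n\Big\|^2+\sigma\sum_{n=1}^N\|u_n\|^2.\tag{3}$$

Its unique solution is $u^*$, with value $J^*$.

### C. Communication model

The aggregator knows $N,T,D,\sigma$ and $P$, but not the sets $\Omega_n$. Given a price $\mu$, PEV $n$ returns

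$$\operatorname*{argmin}_{u\in\Omega_n}\ \langle\mu,u\rangle+\sigma\|u\|^2.\tag{4}$$

This is one *local solve*, and it is the only operation a vehicle performs. In one *round*, the aggregator sends a list of prices to each vehicle and receives the responses. As in [1], arithmetic is exact.

## III. Dual decomposition

### A. Dual splitting

The dual function of (3) is

$$g(\mu)=-\tfrac14\|\mu\|^2+\langle\mu,D\rangle+\sum_n\min_{u\in\Omega_n}\big(\langle\mu,u\rangle+\sigma\|u\|^2\big).$$

By [1, Section III], $g$ is $\frac12$-strongly concave, its gradient is $\frac\kappa2$-Lipschitz, and $g(\mu^*)=J^*$.

We use the scaled price $x=-\mu/(2\sigma)$. The response (4) is then $\Pi_n(x)$, and $\nabla g(\mu)$ equals

$$G(x)=\sigma x+D+\sum_n\Pi_n(x).$$

At the optimal price $x^*$ we have $G(x^*)=0$ and $\Pi_n(x^*)=u_n^*$. Expanding the square shows that the duality gap of the responses is

$$\Delta(x):=J\big(\Pi_1(x),\dots,\Pi_N(x)\big)-g(\mu)=\|G(x)\|^2.$$

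It bounds both the primal and the dual error. With the Lipschitz property, this gives

$$g(\mu^*)-g(\mu)\le\Delta(x)\le\kappa\big(g(\mu^*)-g(\mu)\big).\tag{5}$$

We repeatedly use the optimality condition of a projection:

$$\langle x-\Pi_n(x),d\rangle\le0\quad\text{for every direction $d$ feasible at }\Pi_n(x).\tag{6}$$

### B. Structure of the responses

We omit $n$ when discussing one vehicle. Let $e_1,\dots,e_T$ be the unit vectors and put $e_{T+1}=0$. An *exchange* from $s$ into $t$ is a vector $d=e_t-e_s$ with distinct $s,t\in[\![1,T+1]\!]$. There are $T(T+1)$ exchanges, and $d(S)\in\{0,\pm1\}$ for all $S\in\mathcal F$.

The first two lemmas are forms of the classical flow decomposition and greedy algorithm.

*Lemma 1 (Decomposition):* If $u,w\in\Omega$, then $w-u=\sum_i\alpha_id_i$ for at most $T$ distinct exchanges and amounts $\alpha_i>0$, such that for each $S\in\mathcal F$ the nonzero numbers $d_i(S)$ have the same sign. Consequently $\langle w-u,d_i\rangle\ge\alpha_i$, and $u+\sum_i\alpha_i'd_i\in\Omega$ whenever $0\le\alpha_i'\le\alpha_i$.

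*Proof:* Append to $w-u$ a coordinate $T+1$ that makes its sum zero. Repeatedly match the earliest remaining negative mass with the earliest remaining positive mass. Each match exhausts a coordinate and the last exhausts two, so there are at most $T$ matches.

The signs agree on singletons by construction. Two matches crossing the end of a prefix in opposite directions would violate the chronological order, so the signs agree on prefixes. Hence a partial sum keeps each constrained quantity between $u(S)$ and $w(S)$. Finally, on each nonzero coordinate of $d_i$, the vector $w-u$ has the same sign and magnitude at least $\alpha_i$. □

*Lemma 2 (Identification):* Let $\tau=(T,T-1,\dots,1)$. The responses $\Pi(\pm3P\tau)$ attain all prefix bounds of $\Omega$. The responses $\Pi(\pm3Pe_t)$ attain $h^t$ and $l^t$. Thus $2T+2$ solves determine $\Omega$.

*Proof:* Take $x=3P\tau$ and a prefix $S$, or $x=3Pe_t$ and $S=\{t\}$. Every exchange with $d(S)=1$ has $\langle x,d\rangle\ge3P>\langle\Pi(x),d\rangle$. By (6), none is feasible at $\Pi(x)$. By Lemma 1, $\Pi(x)$ maximizes $u(S)$. The minima are symmetric. □

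To use fewer than $T$ solves, we test many slots together. For $u\in\Omega$ and $A\subseteq[\![1,T]\!]$, call $\Pi(u+5P\mathbf 1_A)$ and $\Pi(u-5P\mathbf 1_A)$ the *upward* and *downward probes* of $A$ at $u$. Each is one local solve. It has the form of the proximal step in [15].

*Lemma 3 (Probes):* Let $u+v$ be the upward probe of $A$ at $u$, and let $t\in A$.

(a) If $w\in\Omega$ and $w^j\ge u^j$ for all $j\in A$, then $v^t\ge(w^t-u^t)/|A|$.

(b) Let $\lambda>0$. If between any two elements of $A$ there is a slot $j\notin A$ with $u^j-l^j\ge\lambda$, then $v^t\ge\min\{h^t-u^t,\lambda/2\}$.

The mirror statements hold for downward probes.

*Proof:* Put $u'=u+v$. Both claims hold if $u'^t=h^t$, so assume $u'^t<h^t$.

Let $I$ consist of $t$ and all $j\in[\![1,T+1]\!]$ for which a small step from $u'$ along $e_t-e_j$ respects the prefix constraints. This set is an interval. Suppose $j\in I\setminus\{t\}$ and either $j=T+1$ or $u'^j>l^j$. Then $e_t-e_j$ is feasible at $u'$, and (6) gives

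$$\langle5P\mathbf 1_A-v,\ e_t-e_j\rangle\le0.$$

Since $\|v\|_\infty\le2P$, this forces $j\in A$ and $v^j\le v^t$. In particular $T+1\notin I$, and

$$S=\{t\}\cup\{j\in I:u'^j>l^j\}\subseteq A.$$

The prefix ending at the last slot of $I$ is at its upper bound. The prefix ending just before $I$ is empty or at its lower bound. Hence $w(I)\le u'(I)$ for all $w\in\Omega$. As $u'^j=l^j$ on $I\setminus S$, we obtain

$$(w-u)(S)+\sum_{j\in I\setminus S}(w^j-l^j)\ \le\ v(S)\ \le\ |S|\,v^t\qquad\forall w\in\Omega.\tag{7}$$

In case (a), the left side is at least $w^t-u^t\ge0$, which proves the claim.

For (b), note that $|S|\ge2$, since otherwise (7) would give $h^t\le u'^t$. Taking $w=u$ in (7) yields $(|S|-1)\lambda\le|S|v^t$, so $v^t\ge\lambda/2$.

The mirror statements follow by replacing $\Omega$ with $-\Omega$. □

Next we describe how responses move with the price. Fix $x$, put $u_n=\Pi_n(x)$, and define for each exchange $d$

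$$C_n(d)=\max\{\alpha\ge0:u_n+\alpha d\in\Omega_n\},\qquad c_{n,d}(r)=\min\big\{C_n(d),\,(r-\langle u_n,d\rangle)_+\big\}.\tag{8}$$

The function $c_{n,d}$ is continuous and nondecreasing. We set $c_{n,d}(+\infty)=C_n(d)$.

*Lemma 4 (Response changes):* For any price $z$, the vectors $v_n=\Pi_n(z)-u_n$ satisfy

(a) $c_{n,d}(\langle z,d\rangle)\le\|v_n\|_1$ for every exchange $d$;

(b) $\|v_n\|_1\le2\sum_dc_{n,d}(\langle z,d\rangle)$;

(c) $\sum_n\|v_n\|_1\le2T\,\|G(z)-G(x)\|_1$.

*Proof:* (a) We may assume $C_n(d)>\|v_n\|_1$. Every bound toward which $d$ moves then has positive slack at $u_n+v_n$. By (6), $\langle z-u_n,d\rangle\le\langle v_n,d\rangle\le\|v_n\|_1$.

(b) Write $v_n=\sum_i\alpha_id_i$ as in Lemma 1. Then $\alpha_i\le C_n(d_i)$, and $-d_i$ is feasible at $u_n+v_n$. By (6),

$$\langle z-u_n,d_i\rangle\ge\langle v_n,d_i\rangle\ge\alpha_i.\tag{9}$$

Thus $\alpha_i\le c_{n,d_i}(\langle z,d_i\rangle)$. Now use $\|v_n\|_1\le2\sum_i\alpha_i$.

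(c) Put $y=z-x$. Since $d_i$ is feasible at $u_n$, we have $\langle x-u_n,d_i\rangle\le0$. With (9), this gives $\langle y,d_i\rangle>0$.

Relabel the distinct values among $0,y^1,\dots,y^T$ by consecutive integers, preserving their order and keeping $0$ fixed. The resulting vector $\pi$ satisfies $\|\pi\|_\infty\le T$, $\langle\pi,y\rangle\ge0$ and $\langle\pi,d_i\rangle\ge1$. It is the same for all vehicles. Therefore

$$\tfrac12\sum_n\|v_n\|_1\le\Big\langle\pi,\ \sigma y+\sum_nv_n\Big\rangle\le T\|G(z)-G(x)\|_1.\qquad\square$$

Part (c) limits the cancellation between vehicles by a factor independent of $N$ and $\sigma$.

### C. Sampled dual splitting method

The aggregator keeps a model $\hat\Omega_n$ of each vehicle. The model has the exact prefix bounds, obtained from two solves by Lemma 2. Its power bounds $\hat l_n^t$ and $\hat h_n^t$ are the smallest and largest rates that the vehicle has returned in slot $t$. Hence $\hat\Omega_n\subseteq\Omega_n$. Let $\hat C_n$ and $\hat c_{n,d}$ be defined by (8) with $\hat\Omega_n$ in place of $\Omega_n$.

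For each of the $\lceil\log_2T\rceil$ binary digits of $t-1$, form the set of slots where the digit is 0 and the set where it is 1. Call this family $\mathcal B$. For every slot $t$ and every $s\in[\![1,T+1]\!]\setminus\{t\}$, some member of $\mathcal B$ contains $t$ and not $s$.

---

**Algorithm 1** Sampled dual splitting

**Initialization.** Choose $x=x_0$ and $\theta,\delta\in(0,1)$. Collect $\Pi_n(\pm3P\tau)$ for all $n$, and set

$$M=400\,T^6\theta^{-2}\ln\frac{34TN}{\theta\delta}.$$

**1) Collect responses.** Obtain all $u_n=\Pi_n(x)$ and put $\gamma=\|G(x)\|_1$. Stop if $\gamma=0$.

**2) Probe.** From each PEV, obtain the upward and downward probes at $u_n$ of every $A\in\mathcal B$. Update the models.

**3) Sample.** Compute

$$r_d=\sup\Big\{r:\sum_n\hat c_{n,d}(r)\le4T\gamma\Big\},\qquad\beta_n=\sum_d\hat c_{n,d}(r_d),$$

$$q_n=\min\Big\{1,\ \frac1N+\frac{M\beta_n}{6T^3\gamma}\Big\}.$$

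Include each $n$ in a sample $\mathcal C$ independently with probability $q_n$. For $n\in\mathcal C$, determine $\Omega_n$ from the $2T$ responses $\Pi_n(\pm3Pe_t)$.

**4) Update the price.** Replace $x$ by the zero of

$$\hat G(z)=G(x)+\sigma(z-x)+\sum_{n\in\mathcal C}q_n^{-1}\big(\Pi_n(z)-u_n\big),$$

and go to **1)**.

---

The map $\hat G$ is continuous and strongly monotone, so it has a continuous inverse on $\mathbb R^T$. Finding its zero requires no communication. Put $D'=D+\sum_nu_n-\sum_{\mathcal C}u_n/q_n$ and minimize

$$\Big\|D'+\sum_{\mathcal C}w_n/q_n\Big\|^2+\sigma\sum_{\mathcal C}\|w_n\|^2/q_n$$

over $w_n\in\Omega_n$. This program has $T|\mathcal C|$ variables, and the zero is $-(D'+\sum_{\mathcal C}w_n/q_n)/\sigma$.

*Theorem 1 (Sampled dual splitting):* Let the sets have the form (2), and let $\sigma>0$. An iteration of Algorithm 1 takes three rounds. Each PEV performs $1+4\lceil\log_2T\rceil$ solves. The sampled PEVs, at most $M+1$ in expectation, each perform $2T$ more. With probability at least $1-k\delta$,

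$$\|G(x_k)\|_1\le\theta^k\|G(x_0)\|_1.\tag{10}$$

On this event, the price $\mu_k=-2\sigma x_k$ satisfies

$$g(\mu^*)-g(\mu_k)\le\Delta(x_k)\le T\theta^{2k}\Delta(x_0)\le T\kappa\,\theta^{2k}\big(g(\mu^*)-g(\mu_0)\big).\tag{11}$$

*Proof:* We condition on the past and analyze one iteration in four steps. Put $v_n(z)=\Pi_n(z)-u_n$ and

$$Y=\{z:\|G(z)-G(x)\|_1\le2\gamma\}.$$

*Step 1: The models satisfy $c_{n,d}/T\le\hat c_{n,d}\le c_{n,d}$.*

The upper bound follows from $\hat\Omega_n\subseteq\Omega_n$. For the lower bound, let $d=e_t-e_s$ and $\alpha=C_n(d)$. If $t\le T$, choose $A\in\mathcal B$ containing $t$ and not $s$. Lemma 3(a) with $w=u_n+\alpha d$ gives

$$\hat h_n^t\ge u_n^t+C_n(d)/T.\tag{12}$$

If $s\le T$, a downward probe similarly gives $\hat l_n^s\le u_n^s-\alpha/T$. The prefix bounds are exact, so $u_n+(\alpha/T)d\in\hat\Omega_n$. Hence $\hat C_n(d)\ge C_n(d)/T$, and the claim follows.

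*Step 2: The scores $\beta_n$ bound all response changes on $Y$.*

For $z\in Y$, Lemma 4(c) gives

$$\sum_n\|v_n(z)\|_1\le4T\gamma.\tag{13}$$

By Lemma 4(a) and Step 1, $\sum_n\hat c_{n,d}(\langle z,d\rangle)\le4T\gamma$. Thus $\langle z,d\rangle\le r_d$ for every $d$. Lemma 4(b), Step 1 and monotonicity now give

$$\|v_n(z)\|_1\le2T\beta_n\qquad\forall z\in Y.\tag{14}$$

By continuity, $\sum_n\hat c_{n,d}(r_d)\le4T\gamma$, including when $r_d=+\infty$. Therefore

$$\sum_n\beta_n\le4T^2(T+1)\gamma\le6T^3\gamma.$$

In particular $\mathbb E|\mathcal C|\le M+1$.

*Step 3: With probability at least $1-\delta$, $\|\hat G-G\|_1\le\theta\gamma$ throughout $Y$.*

Let $\omega_n=1/q_n$ for $n\in\mathcal C$ and $\omega_n=0$ otherwise. The sampling error is

$$E(z)=\hat G(z)-G(z)=\sum_n(\omega_n-1)v_n(z).$$

Fix $z\in Y$ and $\zeta\in\{\pm1\}^T$. The variables $X_n=(\omega_n-1)\langle\zeta,v_n(z)\rangle$ are independent and centered. They vanish if $q_n=1$. Otherwise (14) gives

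$$|X_n|\le\|v_n(z)\|_1/q_n\le B:=12T^4\gamma/M,$$

and $\operatorname{Var}X_n\le B\|v_n(z)\|_1$. By (13), the total variance is at most $V=4T\gamma B$.

Bernstein's inequality states that $\Pr(\sum_nX_n\ge a)\le\exp(-a^2/(2V+2Ba/3))$. With $a=\theta\gamma/2$, it yields

$$\Pr\big(\langle\zeta,E(z)\rangle\ge\theta\gamma/2\big)\le\exp\Big(-\frac{\theta^2\gamma}{33TB}\Big)\le\exp\Big(-\frac{\theta^2M}{400T^5}\Big).\tag{15}$$

We now take a net in the image of $G$, which avoids any dependence on $\sigma$. The set $G(Y)$ lies in an $\ell_1$ ball of radius $2\gamma$. By a volume comparison, there is a set $Y_0\subseteq Y$ of at most $(17TN/\theta)^T$ points such that every $z\in Y$ has some $z_0\in Y_0$ with

$$\|G(z)-G(z_0)\|_1\le\frac{\theta\gamma}{4TN}.$$

Since $|\omega_n-1|\le N$, Lemma 4(c) applied to the pair $z_0,z$ gives $\|E(z)-E(z_0)\|_1\le\theta\gamma/2$.

It remains to bound $\|E(z_0)\|_1$ by $\theta\gamma/2$ on $Y_0$. A union bound in (15) over $Y_0$ and all sign vectors leaves a failure probability of at most

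$$(34TN/\theta)^T\exp\big(-\theta^2M/(400T^5)\big)=\delta^T\le\delta.$$

*Step 4: On this event, the new price lies in $Y$.*

For $a\in[0,1]$, let $z_a=\hat G^{-1}((1-a)G(x))$. This continuous path joins $x$ to the new price. Whenever $z_a\in Y$,

$$\|G(z_a)-G(x)\|_1\le a\gamma+\theta\gamma<2\gamma.$$

The left side starts at zero and thus never reaches $2\gamma$. Hence $z_1\in Y$, and $\|G(z_1)\|_1=\|E(z_1)\|_1\le\theta\gamma$.

A union bound over $k$ iterations proves (10). Then (11) follows from (5) and $\|G\|^2\le\|G\|_1^2\le T\|G\|^2$. □

*Corollary 1 (Large fleets):* Suppose that $\rho=2000\,T^7\ln N/N<1$. Run Algorithm 1 with $\theta=\sqrt\rho$ and $\delta=N^{-2}$. The expected number of solves per iteration is at most $N(4\lceil\log_2T\rceil+3)$. With probability at least $1-k/N^2$, we have $\Delta(x_k)\le T\rho^k\Delta(x_0)$ and

$$g(\mu^*)-g(\mu_k)\le T\kappa\Big(\frac{2000\,T^7\ln N}{N}\Big)^k\big(g(\mu^*)-g(\mu_0)\big).\tag{16}$$

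*Proof:* The hypothesis implies $34T\le N$, and $\theta\ge N^{-1/2}$. The logarithm in $M$ is therefore at most $4.5\ln N$. Hence $M+1\le0.9N/T+1\le N/T$, and the sample performs at most $2N$ extra solves in expectation. Apply Theorem 1. □

*Remark 1:* If $N\ge T^8$ and $N$ exceeds an absolute constant, then $\rho\le N^{-1/9}$. For fixed $c$, reducing the duality gap by the factor $N^{-c}$ then takes $O(1)$ rounds and $O(N\log T)$ expected solves, whatever $\sigma$ is. Producing feasible schedules requires hearing from every vehicle. The number of solves is therefore optimal up to a factor $O(\log T)$.

*Theorem 2 (Exact solution):* Let the vehicle data be integer, and suppose that $\|G(x)\|_1<1/(2T^3)$. Collect the responses and probes of Algorithm 1 at $x$, and round the power bounds of the models outward to integers. Then the minimizer of $J$ over the rounded models is $u^*$.

*Proof:* The rounded models lie in the true sets, whose bounds are integers. It suffices to show that they contain $u^*$. Lemma 4(c) with $z=x^*$ gives $\|u_n^*-u_n\|_1<1/T^2$.

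Suppose that $u_n^{*t}>\lceil\hat h_n^t\rceil$. Integrality gives $h_n^t\ge\lceil\hat h_n^t\rceil+1\ge u_n^t+1$. Apply Lemma 1 to $u_n$ and a schedule attaining $h_n^t$. Some exchange $d$ into $t$ then has $C_n(d)\ge1/T$. By (12),

$$\hat h_n^t\ge u_n^t+1/T^2>u_n^{*t},$$

a contradiction. The lower bounds are symmetric, and the prefix bounds are exact. □

*Remark 2:* We have $\|G(0)\|_1\le\|D\|_1+NTP$. Suppose that the vehicle data are integer and that $P$ and $\|D\|_1$ are polynomial in $N$. In the regime of Remark 1, the exact optimum is then found with high probability in $O(1)$ rounds and $O(N\log T)$ expected solves, for every $\sigma>0$. The final minimization has $NT$ variables.

### D. Deterministic method with one solve per round

Algorithm 1 needs a large fleet and loads the sampled vehicles more than the others. The following variation has neither drawback. It assumes integer vehicle data and always rounds model bounds outward, so that $\hat\Omega_n\subseteq\Omega_n$ still holds. Put $m=\lceil\sqrt T\rceil$.

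---

**Algorithm 2** Expanding inner models

**Initialization.** Collect $\Pi_n(\pm3P\tau)$ and $u_n=\Pi_n(x_0)$. Place the slots in an $m\times m$ array. Obtain the upward and downward probes at $u_n$ of each row and each column.

**1) Probe.** For each PEV and each $\lambda\in\{\frac12,1,2,4,\dots\}$ with $\lambda\le P$, use the model bounds from the start of the iteration as follows.

- List chronologically the slots with $u_n^t-\hat l_n^t\ge\lambda$. Obtain the upward probes at $u_n$ of the odd-numbered entries and of the even-numbered entries.
- Do the same with downward probes for the slots with $\hat h_n^t-u_n^t\ge\lambda$.

**2) Update the schedules.** Update the models, replace $u$ by the minimizer of $J$ over $\prod_n\hat\Omega_n$, and go to **1)**.

---

*Theorem 3 (One solve per round):* Let the sets have the form (2) with integer vehicle data, and let $N$ and $\sigma>0$ be arbitrary. With at most one solve per PEV per round, the initialization and $k$ iterations of Algorithm 2 take at most $3+4m+4k(\log_2P+2)$ rounds. The schedules $u[k]$ are feasible and satisfy

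$$J(u[k])-J^*\le\Big(1-\frac1{16m}\Big)^k\big(J(u[0])-J^*\big).\tag{17}$$

Once the right side is below $\sigma/(16m)^2$, the next iterate equals $u^*$.

*Proof:* The round count follows by sending the prices one at a time. We omit $n$ in the first two steps.

*Step 1: After initialization, $\hat h^t-\hat l^t\ge(h^t-l^t)/(2m)$.*

Apply Lemma 1 to $u$ and a schedule attaining $h^t$. The exchanges into $t$ have total amount $h^t-u^t$. The row and the column of $t$ meet only at $t$. For one of them, say $A$, at least half of this amount therefore comes from outside $A$.

Keeping only those exchanges gives a point to which Lemma 3(a) applies. Thus $\hat h^t-u^t\ge(h^t-u^t)/(2m)$. Adding the mirror inequality proves the claim. The models only grow, so the claim remains true.

*Step 2: After the probes of any iteration,*

$$\hat h^t-u^t\ge\frac{h^t-u^t}{16m},\qquad u^t-\hat l^t\ge\frac{u^t-l^t}{16m}.\tag{18}$$

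By symmetry we prove the first inequality, and we may assume $h^t>l^t$. Let $W=\hat h^t-\hat l^t$ at the start of the iteration. By Step 1, $W$ is an integer in $[1,2P]$ and $W\ge(h^t-u^t)/(2m)$.

If $\hat h^t-u^t\ge W/2$, we are done. Otherwise $u^t-\hat l^t>W/2$. Choose the power of two $\lambda\in(W/4,W/2]$. This value is used by the algorithm, and $t$ appears in its upward list.

Between two entries of the same parity lies an entry $j$ of the other parity, and $u^j-l^j\ge\lambda$. By Lemma 3(b), a probe raises slot $t$ by at least $\min\{h^t-u^t,W/8\}$. This proves (18).

*Step 3: The error contracts.*

By (18) and the exactness of the prefix bounds, $u+(u^*-u)/(16m)$ lies in the product of the models. Convexity of $J$ gives (17).

*Step 4: The method reaches $u^*$.*

Expanding $J$ at its minimizer gives, for feasible $u$,

$$J(u)-J^*\ge\Big\|\sum_n(u_n-u_n^*)\Big\|^2+\sigma\sum_n\|u_n-u_n^*\|^2.\tag{19}$$

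Under the stated condition, every coordinate of $u-u^*$ is smaller than $1/(16m)$ in magnitude. If $u_n^{*t}>\hat h_n^t$ after probing, then $h_n^t\ge\hat h_n^t+1\ge u_n^t+1$. Now (18) gives $\hat h_n^t\ge u_n^t+1/(16m)>u_n^{*t}$, a contradiction. The lower bounds are symmetric, so the models contain $u^*$. □

*Remark 3:* For $k\ge1$, put $\mu_k=2(D+\sum_nu_n[k])$. By (19), $\|\mu_k-\mu^*\|^2\le4(J(u[k])-J^*)$. Smoothness of $g$, together with (5) and (17), then gives

$$g(\mu^*)-g(\mu_k)\le\kappa^2\Big(1-\frac1{16m}\Big)^k\big(g(\mu^*)-g(\mu_0)\big).$$

## IV. Limits of aggregate feedback

Call a method *aggregate* if it broadcasts one price per round and observes only the sum of the responses. This class includes gradient ascent, fixed-step accelerated methods and cutting-plane methods driven by gradients. The next proof adapts the resisting oracle of Nemirovski and Yudin [16] to charging sets.

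*Theorem 4 (Lower bound):* Let $N$ be even, and let $R$ be a positive integer with $R\le\min\{T/2,\sqrt{N/(8\sigma)}\}$. For every deterministic aggregate method, there is a fleet of the form (2), with integer data, $P\le R+2$ and $D=0$, such that the price $\mu$ output after $R$ rounds satisfies

$$g(\mu^*)-g(\mu)\ge\tfrac1{128}\big(g(\mu^*)-g(0)\big).$$

*Proof:* For a set $A$ of slots, let $\Sigma_A$ be the unit simplex supported on $A$. Let $a$ be a nonnegative integer vector supported on $A$. Give half of the PEVs the set $a+\Sigma_A$, and give the other half the set $\{-a\}$. Both have the form (2), and the summed response is $\frac N2\Pi_{\Sigma_A}(x-a)$.

Put $K=N/(2\sigma)\ge4R^2$. Up to an additive constant, $-g/(2\sigma^2)$ equals the 1-strongly convex function

$$f(x)=\tfrac12\|x\|^2+K\max_{w\in\Sigma_A}\big(\langle x-a,w\rangle-\tfrac12\|w\|^2\big).$$

*Step 1: Two fleets give the same answers.*

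When the method sends $x$ in round $i$, mark an unmarked slot $t\le2R$ with the largest $x^t$, and set $a^t=i$. Answer as if $A$ consisted of the slots marked so far. After $R$ rounds, consider two completions:

- $A$ is the set of marked slots;
- $A=[\![1,2R]\!]$, with $a^t=R+1$ on its unmarked slots.

Projection onto a unit simplex assigns zero to any coordinate that is at least 1 below the largest. In round $i$, every slot of $A$ that remains unmarked has $a^t\ge i+1$, and so receives zero. Both completions therefore agree with all the answers.

*Step 2: Their optimal prices are far apart.*

At the optimum, $x^*=-Kw$, where $w^t=(\nu-a^t)_+/(1+K)$ on $A$ for some scalar $\nu$. In the first fleet, $w$ vanishes on unmarked slots. In the second, its $2R$ entries on $A$ sum to one and differ by at most $R/(1+K)\le1/(4R)$. Each is thus at least $1/(4R)$.

The two optimal prices have squared distance at least $K^2/(16R)$. The output has squared distance at least $K^2/(64R)$ from one of them. For that fleet, its error in $f$ is at least $K^2/(128R)$.

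*Step 3: The initial error is at most $K^2/R$.*

In both fleets $f(0)\le0$. Taking $w$ uniform on the marked slots gives

$$\min f\ge-\frac{K^2}{2R}-\frac{K(R+1)}2-\frac K{2R}\ge-\frac{K^2}R.$$

Comparing with Step 2 proves the theorem. □

## V. Comparison of algorithms

*1) Convergence speed:* Table II gives orders of growth sufficient to reduce the dual error by a factor $\varepsilon$. Here $\Lambda=\log(T\kappa/\varepsilon)$.

**TABLE II: Guaranteed costs**

| Method | Rounds | Average solves per PEV |
|---|---|---|
| Gradient ascent [1] | $\kappa\Lambda$ | $\kappa\Lambda$ |
| Acceleration [2], [3] | $\sqrt\kappa\,\Lambda$ | $\sqrt\kappa\,\Lambda$ |
| Cutting planes [5] | $T\Lambda$ | $T\Lambda$ |
| Variance reduction [6] | no better than acceleration | $(1+\sigma^{-1/2})\Lambda$ |
| Identifying every PEV (Lemma 2) | $1$ | $T$ |
| Algorithm 2 (integer data) | $\sqrt T\,\Lambda\log2P$ | $\sqrt T\,\Lambda\log2P$ |
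| Algorithm 1 (large $N\ge T^8$) | $1+\Lambda/\log N$ | $(1+\Lambda/\log N)\log T$ |

When $N/\sigma=T^2$, Theorem 4 forces $\Omega(T)$ rounds on every deterministic aggregate method. Algorithm 2 reaches the same accuracy on those fleets in $O(\sqrt T\log^2T)$ rounds, with the same work per vehicle in each round.

*2) Computation:* The aggregator does more than in [1]. Each iteration of Algorithm 1 computes the scores in $O(NT^2\log N)$ operations by sorting, and solves a quadratic program on the sample. Each iteration of Algorithm 2 solves a program with $NT$ variables. The bounds are asymptotic and have not been tested numerically. For $T=24$, the threshold in Corollary 1 exceeds any real fleet.

*3) Privacy and scope:* Both algorithms use individual responses, and Algorithm 1 learns the feasible sets of the sampled vehicles. They offer no privacy guarantee. They also rely on the form (2), whereas (1) holds for arbitrary closed convex sets.

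## VI. Conclusion

Under the charging constraints of [1], price-based coordination need not slow down as the fleet grows. With vehicle-specific prices, $O(\log T)$ solves estimate all the exchange capacities of a PEV, and a weighted sample then predicts the response of the fleet. For large fleets, this replaces the contraction factor $N/(N+\sigma)$ by $O(T^7\log N/N)$. For integer vehicle data and any fleet size, about $\sqrt T$ rounds of one solve each give the exact optimum.

It remains open whether the power of $T$ in Theorem 1 can be substantially lowered, and whether polylogarithmically many rounds suffice when every vehicle is limited to one solve per round.
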